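# A Polynomial Smoothed Bound for Exact Nested Decomposition with Fixed State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested Benders decomposition is known to solve a multi-stage stochastic linear program in finitely many passes. We give a polynomial bound on the expected number of passes to exact optimality when the state dimension is fixed and the costs and right-hand sides at all nodes are independent random variables with bounded densities. The variables are bounded, and we assume relatively complete recourse with bounded multipliers. The bound is polynomial in the size of the program, the reciprocal probabilities, the column norms, and the bounds on densities and multipliers. Its degree does not depend on the horizon. Without the recourse assumption, a penalized version solves the program or proves it infeasible with high probability, under a similar bound. Without perturbation, the original method can need $2^{T-1}$ passes on a $T$-period program with two state variables, however its ties are broken.

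Subject classification: Large scale systems programming; Stochastic programming.

---

The nested decomposition method of Birge [1982, 1985] extends the two-stage method of Van Slyke and Wets [1969] to any number of periods. Each node of a scenario tree keeps linear supports, or cuts, of its expected future cost. Birge showed that few cuts are needed at an optimal solution and that the method reaches such a solution in finitely many steps. That argument gives no useful limit on the number of cuts generated along the way.

Later work is mainly of two kinds. Philpott and Guan [2008] and Shapiro [2011] proved finite convergence of sampling versions, without polynomial bounds. Other papers bound the work needed to reach an accuracy $\varepsilon$. For $d$ state variables and $T$ periods, Lan [2022] and Zhang and Sun [2022] obtained bounds polynomial in $T$ and of order $\varepsilon^{-d}$. Leclère [2026] obtained a bound polynomial in $T$ for randomly sampled forward passes. Barros et al. [2026] removed the dependence on $d$ for a deterministic variant, with an exponent that grows exponentially in $T$. None of these bounds controls exact termination. Forcier, Gaubert and Leclère [2024] have an exact polynomial algorithm of a different type, for fixed horizon and fixed numbers of decision variables. Interior point methods, such as that of Dong, Lee and Ye [2021], are polynomial on the deterministic equivalent. Our question concerns nested decomposition itself.

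We study it in the smoothed setting of Spielman and Teng [2004], leaving the tree and all constraint matrices arbitrary. Under the independence and recourse assumptions of Section 1, the expected number of passes to an exact optimum is at most

$$1+N\,2^d\left(1+8\,mnTS\,\alpha^2\Lambda\,\phi^2\right)^d .$$

Here $N$ is the number of nodes, each with $m$ rows and $n$ columns, and $S$ is the sum of the reciprocals of their probabilities. The numbers $\alpha$, $\Lambda$ and $\phi$ bound the column norms, multipliers and densities. No accuracy parameter, condition number or encoding length appears. The bound allows any choice among optimal solutions and multipliers. To our knowledge, it is the first bound on exact termination of this method that is polynomial in the horizon.

The main step is a bound on the expected number of pieces of a linear program with $d$ parameters. Murty [1980] showed that this number can be exponential even for $d=1$. The closest smoothed results known to us concern paths with one parameter. They include Kelner and Spielman [2006] and Bach et al. [2025] on the shadow simplex method, and Brunsch et al. [2015] on minimum cost flows. We also borrow the device of conditioning on all but a few random coefficients, used for discrete problems by Beier and Vöcking [2006] and Moitra and O'Donnell [2012].

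Section 1 states the model, and Section 2 bounds the number of passes by the number of pieces. Section 3 counts the pieces. Section 4 gives the main result, Proposition 3, and its extension to programs without complete recourse. Section 5 gives the worst-case examples.

## 1. Problem Formulation

Consider a scenario tree with $N$ nodes and $T$ periods. Node $v$ has probability $p_v>0$ and parent $v^-$. For a descendant $w$ of $v$, write $p_{w|v}=p_w/p_v$. The program is

$$
\begin{aligned}
\min\quad & \sum_v p_v c_vx_v\\
\text{subject to}\quad & A_vx_v=\xi_v+W_vy_{v^-},\qquad y_v=B_vx_v,\\
& \underline x_v\le x_v\le \bar x_v\qquad\text{for all }v.
\end{aligned}\tag{1}
$$

The term $W_vy_{v^-}$ is absent at the root. Each $A_v$ has at most $m$ rows and $n$ columns. The bounds are finite, as in Birge's implementation, and each lower bound is less than its upper bound.

The vector $y_v\in\mathbb R^d$ is the *state*. We scale $B_v$, and inversely the matrices $W_u$ of the children of $v$, so that the bounds imply $y_v\in[-1,1]^d$. In Birge's formulation, $d$ may be taken to be the largest rank of a matrix linking two periods.

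The expected future cost is $Q_v=0$ at a leaf. At any other node it is

$$
Q_v(y)=\sum_{u:\,u^-=v}p_{u|v}\min\{c_ux+Q_u(B_ux):\ A_ux=\xi_u+W_uy,\ \underline x_u\le x\le\bar x_u\},\tag{2}
$$

with value $+\infty$ in case of infeasibility. Thus $Q_v(y)$ is the value of one linear program in the variables of all proper descendants $w$ of $v$, with costs $p_{w|v}c_w$. We call it the *subtree program* of $v$.

A state of $v$ is *reachable* if it results from decisions that satisfy the constraints on the path from the root to $v$. The program has *relatively complete recourse* if the root constraints are feasible and the constraints of every other node are feasible at each reachable state of its parent.

We make two assumptions.

**(A1)** The entries of all the vectors $c_v$ and $\xi_v$ are independent random variables with bounded ranges and densities at most $\phi$. All other data are fixed.

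**(A2)** With probability one, (1) has relatively complete recourse and the following holds. At each reachable state of each node $v$, every optimal multiplier vector of the subtree program has entries of absolute value at most $p_{w|v}\Lambda$ in the rows of node $w$.

For example, (A1) holds if independent noise, uniform on an interval of length $1/\phi$, is added to every cost and right-hand side of an arbitrary program. The data are drawn once, before the algorithm starts. Independence is required across nodes as well as within them.

Assumption (A2) follows from complete recourse with a margin. Let $C>0$ bound the variation of the total cost along any scenario, as the variables range over their bounds. Suppose that relatively complete recourse persists when any one right-hand side entry is moved by $\pm r$. Such a move at node $w$ can be absorbed by changing only the decisions at $w$ and below. This costs at most $p_{w|v}C$, so (A2) holds with $\Lambda=C/r$.

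Finally, eliminate the states from (1) by substitution. Let $\alpha$ bound the $\ell_1$ norm of every column of the resulting constraint matrix. Let it also bound the $\ell_1$ norm of every column of the matrix formed by stacking the $W_u$ over the children of any one node. Put

$$S=\sum_v 1/p_v .$$

For a single scenario, $S=T$. For equally likely scenarios, $S\le N^2$.

## 2. The Nested Decomposition Method

A *cut* at $v$ is an affine function $\ell$ with $\ell\le Q_v$ on $\mathbb R^d$. The *master problem* at $v$ is

$$
\begin{aligned}
\min\quad & c_vx_v+\theta_v\\
\text{subject to}\quad & A_vx_v=\xi_v+W_vy_{v^-},\qquad \underline x_v\le x_v\le\bar x_v,\\
& \theta_v\ge \ell(B_vx_v)\quad\text{for every cut $\ell$ held at }v,
\end{aligned}\tag{3}
$$

with $\theta_v=0$ at a leaf. Once the children of $v$ have solved their master problems, put

$$z_v=\sum_{u:\,u^-=v}p_{u|v}(c_ux_u+\theta_u).$$

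By duality, their optimal multipliers give a cut whose value at $y_v$ is $z_v$. In particular, $z_v\le Q_v(y_v)$.

**Algorithm 1.**

*Step 0.* Give every non-leaf node a constant cut.

*Step 1.* Solve the master problems in order of period. A node whose cuts and incoming state have not changed keeps its solution.

*Step 2.* Say that a non-leaf node $v$ *fails* if $\theta_v<z_v$. If no node fails, stop.

*Step 3.* Choose a failing node $v$ with no failing proper descendant, and add a cut with $\ell(y_v)\ge z_v$. Add any further cuts at any nodes, and return to Step 1.

A *pass* is one execution of Step 1. Under relatively complete recourse, all master problems are feasible and no feasibility cuts are needed.

*Birge's rule* for Step 3 adds cuts exactly at the failing nodes of the last period that contains one. Another common rule sweeps back through all periods, solving each node again after it receives its cut (Wittrock [1985], Gassmann [1990]). This can only raise the values of the children's master problems, so it also satisfies Step 3. Under either rule, a pass and the following Step 3 solve at most $2N$ master problems.

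Two states in the domain of $Q_v$ belong to the same *piece* if $Q_v$ has the same subdifferential at both. Pieces of every dimension are counted, because trial states often lie on kinks of $Q_v$. This is the degeneracy discussed by Birge. Let $P_v$ be the number of pieces that contain a reachable state. The next result is deterministic and uses a backward induction of the usual kind.

**Proposition 1.** *If (1) has relatively complete recourse, Algorithm 1 stops at an optimal solution after at most $1+\sum_vP_v$ passes, where the sum is over non-leaf nodes. This holds for any choice of optimal solutions and multipliers.*

*Proof.* Suppose that no proper descendant of $v$ fails. We claim that $z_v$ equals both $Q_v(y_v)$ and the conditional expected cost of the current decisions below $v$.

Use induction from the last period. For a non-leaf child $u$, the induction hypothesis and the test in Step 2 give
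$$Q_u(y_u)=z_u\le\theta_u\le Q_u(y_u).$$
Hence $\theta_u$ is the expected cost of the current decisions below $u$. The same is true at a leaf. So $z_v$ is the cost of a feasible solution of the subtree program, and $z_v\ge Q_v(y_v)$. The reverse inequality always holds, which proves the claim.

If no node fails, the claim shows that the value of the root master problem is the cost of the current solution. That value is also a lower bound for (1), so the solution is optimal.

Otherwise, the cut chosen in Step 3 satisfies $\ell(y_v)=Q_v(y_v)$. Its slope $g$ is therefore a subgradient at $y_v$, and hence at every point $y$ of the same piece. All these points minimize $Q_v(y)-gy$, so $\ell=Q_v$ throughout the piece. Whenever $v$ returns to that piece, $\theta_v\ge Q_v(y_v)\ge z_v$, and $v$ does not fail. Each pass except the last thus uses up a different pair consisting of a node and a piece. ■

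The proof also shows that every cut added under Birge's rule is exact at the state where it is generated.

## 3. The Pieces of a Parametric Linear Program

In this section, $A$ is an arbitrary $m\times n$ matrix with columns $a_j$, and $W$ is an arbitrary $m\times d$ matrix. Consider

$$V(y)=\min\{cx:\ Ax=b+Wy,\ \underline x\le x\le\bar x\},\qquad y\in[-1,1]^d,\tag{4}$$

with finite bounds $\underline x_j<\bar x_j$.

The *pattern* of a solution records which variables are at their lower bounds, which are at their upper bounds, and which are strictly between. If $x$ is optimal, the set $G(y)$ of optimal multipliers consists of the row vectors $\pi$ satisfying

$$
c_j-\pi a_j\ \begin{cases}\ \ge0&\text{if }x_j=\underline x_j,\\ \ =0&\text{if }\underline x_j<x_j<\bar x_j,\\ \ \le 0&\text{if }x_j=\bar x_j.\end{cases}\tag{5}
$$

The pattern therefore determines $G(y)$, and with it the subdifferential $\{\pi W:\pi\in G(y)\}$. It suffices to count patterns. There are at most $3^n$ of them for any data, so the bound in Proposition 1 is always finite.

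Fix positive numbers $\Lambda_1,\dots,\Lambda_m$. Call $y\in[-1,1]^d$ *regular* if (4) is feasible and every $\pi\in G(y)$ satisfies $|\pi_i|\le\Lambda_i$ for all $i$.

**Proposition 2.** *Let the entries $b_i$ and $c_j$ be independent, with densities at most $\phi_i$ and $\psi_j$, respectively. Let $\beta$ bound the $\ell_1$ norms of the columns of $W$, and put*

$$X=\sum_i\phi_i\Lambda_i,\qquad Y=\sum_j\psi_j\|a_j\|_1 .$$

*The expected number of distinct patterns of optimal solutions at regular points is at most $2^d(1+8\beta XY)^d$.*

*Proof.* With probability one, the following statements hold.

(i) For every $\pi$, the columns $a_j$ with $c_j=\pi a_j$ are linearly independent.

(ii) Whenever $Ax=b+Wy$ and $(x,y)$ satisfies its bounds, the columns of $A$ and $W$ belonging to coordinates strictly between their bounds span $\mathbb R^m$.

Indeed, a failure of either statement places $c$ or $b$ in one of finitely many proper affine subspaces.

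*Configurations.* A *configuration of order $k$*, where $0\le k\le d$, consists of:

- a $k$-dimensional face $F$ of $[-1,1]^d$;
- disjoint column sets $J$ and $K$, with $|J|=m-k$ and $|K|=k$;
- an assignment of one of its two bounds to each variable outside $J$.

Write $W_F$ for the columns of $W$ belonging to the free coordinates of $F$. We require that $[A_J,W_F]$ and $[A_J,A_K]$ be nonsingular. The configuration is *active* if both of the following events occur.

**(P)** For some $y\in F$, the system $Ax=b+Wy$ has a solution with the assigned values outside $J$ and with $x_J$ strictly between its bounds.

**(D)** The vector $\pi$ defined by $\pi a_j=c_j$ for $j\in J\cup K$ satisfies $|\pi_i|\le\Lambda_i$ for all $i$. For every $j\notin J\cup K$, it satisfies strictly the inequality in (5) belonging to the assigned bound.

Event (P) depends only on $b$, and event (D) depends only on $c$.

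Let $H_k$ be the number of active configurations of order $k$. We first show that there are at most $\sum_k2^kH_k$ patterns to be counted.

Take an optimal pattern at a regular point $y$. Let $J'$ be its set of variables strictly between their bounds. The set $G(y)$ is a nonempty polytope; choose a vertex $\pi$. By (i), the columns with zero reduced cost at $\pi$ form a basis $L$, and $L\supseteq J'$.

Now consider all pairs $(x',y')$ that satisfy the constraints of (4), have $y'\in[-1,1]^d$, and agree with the pattern outside $J'$. They form a nonempty polytope. Choose a vertex. Let $J\subseteq J'$ index its $x'$-coordinates that are strictly between their bounds. Let $F$ be the smallest face of the cube containing its $y'$-part, and put $k=\dim F$.

The columns of $[A_J,W_F]$ are independent because we chose a vertex. They span $\mathbb R^m$ by (ii). Hence $|J|=m-k$. Put $K=L\setminus J$, and assign to the variables outside $J$ their values at this vertex. The resulting configuration is active. Together with the subset $J'\setminus J$ of $K$, it determines the original pattern. There are $2^k$ possible subsets, as required.

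*A choice of rows.* Fix a configuration of order $k$. Let the rows of a $k\times m$ matrix $R$ span the left null space of $A_J$. Choose a set $I$ of $k$ column indices that maximizes $|\det R_I|$, and normalize $R$ so that $R_I$ is the identity. Every $k\times k$ minor of $R$ then has absolute value at most one.

For any $m\times k$ matrix $Z$ with columns $Z_1,\dots,Z_k$, the Cauchy–Binet formula gives

$$|\det(RZ)|\le\sum_{|I'|=k}|\det Z_{I'}|\le\prod_{l=1}^k\|Z_l\|_1,\tag{6}$$

where $Z_{I'}$ consists of the rows of $Z$ in $I'$. This inequality keeps condition numbers out of the bound.

Let $\bar I$ be the complement of $I$. The rows $\bar I$ of $A_J$ form a nonsingular matrix, since a left null vector of $A_J$ that vanishes on $I$ is zero. When $k=0$, all determinants and products of order $k$ below equal one, and an integral means evaluation at the single point.

*The primal event.* Fix $b_{\bar I}$. For each $y\in F$, the equations in rows $\bar I$ and the assigned bounds determine $x_J$. Let $\chi(y,b_{\bar I})$ be one if this $x_J$ is strictly between its bounds, and zero otherwise.

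The remaining equations hold exactly when $R(b+Wy-Ax)=0$. Since $RA_J=0$, this condition has the form

$$b_I=-RWy+\text{constant},$$

where the constant does not depend on $y$. By (6), the Jacobian of this map on $F$ has absolute value at most $\beta^k$. Event (P) occurs only if $b_I$ lies in the image of the set where $\chi=1$. The density of $b_I$ is at most $\prod_{i\in I}\phi_i$, so

$$\Pr(\mathrm P)\le\beta^k\prod_{i\in I}\phi_i\ \cdot\ \mathbb E\int_F\chi(y,b_{\bar I})\,dy.\tag{7}$$

*The dual event.* Fix the costs $c_{\bar K}$ outside $K$, and let $\Omega_I=\prod_{i\in I}[-\Lambda_i,\Lambda_i]$. For each $\lambda\in\Omega_I$, there is a unique vector $\pi(\lambda)$ with $\pi_I=\lambda$ and $\pi A_J=c_J$. It satisfies $\pi(\lambda)=\pi(0)+\lambda R$.

Let $\chi'(\lambda,c_{\bar K})$ be one if $\pi(\lambda)$ satisfies the strict inequalities required in (D), and zero otherwise. Event (D) occurs only if $c_K=\pi(\lambda)A_K$ for some $\lambda\in\Omega_I$ with $\chi'=1$. The Jacobian of this map is $\det(RA_K)$. Using (6) again,

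$$\Pr(\mathrm D)\le\prod_{j\in K}\psi_j\|a_j\|_1\ \cdot\ \mathbb E\int_{\Omega_I}\chi'(\lambda,c_{\bar K})\,d\lambda.\tag{8}$$

*Summation.* Group the configurations that have the same $F$, $I$ and $K$ and the same assigned values $x_K$. Fix one group, and fix $y$, $\lambda$, $b_{\bar I}$ and $c_{\bar K}$. Consider the linear program in the variables outside $K$:

$$
\min\Big\{\sum_{j\notin K}\big(c_j-\lambda (a_j)_I\big)x_j:\ (Ax)_{\bar I}=(b+Wy)_{\bar I},\ \ \underline x\le x\le\bar x\Big\}.\tag{9}
$$

This program is the same for every member of the group.

Suppose a member has $\chi\chi'=1$. Then $J$ is a feasible basis of (9). Its basic variables are strictly between their bounds, and all nonbasic reduced costs have strictly the correct signs. Its solution is therefore the unique optimum of (9). That optimum determines $J$ and the assigned bounds. Consequently, *at most one member of the group has $\chi\chi'=1$*.

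Multiply (7) by (8), use the independence of $b$ and $c$, and sum inside the integrals. The face $F$ has volume $2^k$. Thus the expected number of active members of the group is at most

$$(2\beta)^k\prod_{i\in I}(2\phi_i\Lambda_i)\prod_{j\in K}\big(\psi_j\|a_j\|_1\big).$$

There are $\binom dk2^{d-k}$ faces of dimension $k$, and $2^k$ assignments on $K$. Summing also over $I$ and $K$ gives

$$\mathbb E H_k\le 2^d\binom dk\frac{(4\beta XY)^k}{(k!)^2}.$$

Therefore $\sum_k2^k\,\mathbb EH_k\le2^d(1+8\beta XY)^d$. ■

The same bound holds for the expected number of bases, with their nonbasic bounds, that are optimal at some regular point. In the reduction to configurations, take both $J'$ and $L$ to be the given basis, and take $\pi$ to be its multiplier vector.

## 4. The Expected Number of Passes

We now apply this count to the subtree programs.

**Proposition 3.** *Assume (A1) and (A2), and put*

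$$\Delta=2^d\left(1+8\,mnTS\,\alpha^2\Lambda\,\phi^2\right)^d.$$

*Then $\mathbb EP_v\le\Delta$ for every non-leaf node $v$. Algorithm 1 stops at an exact optimal solution of (1) after at most $1+N\Delta$ passes in expectation. This holds for any rule in Step 3 and any choice of optimal solutions and multipliers.*

*Proof.* The subtree program of $v$ has the form (4), with $\beta\le\alpha$ and $\|a_j\|_1\le\alpha$.

For a row at node $w$, take $\phi_i=\phi$ and $\Lambda_i=p_{w|v}\Lambda$. By (A2), every reachable state is regular with probability one. The conditional probabilities in each period sum to at most one, so
$$X\le mT\Lambda\phi.$$

A cost at node $w$ has been multiplied by $p_{w|v}$. Its density is therefore at most $\phi/p_{w|v}\le\phi/p_w$, and
$$Y\le n\alpha\phi S.$$

Proposition 2 gives $\mathbb EP_v\le\Delta$. Proposition 1 holds for each realization of the data, and taking expectations completes the proof. ■

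For a deterministic staircase program, $N=S=T$. With the other parameters fixed, the bound is then $O(T^{2d+1})$.

Proposition 3 also gives a global counterpart of Birge's bound on the cuts needed at one optimal solution. On all reachable states at once, $Q_v$ is the maximum of at most $P_v$ affine functions. Under Birge's rule, node $v$ receives at most $P_v$ cuts after Step 0.

The count applies as well to Birge's partitioning method in its two-stage form. That method optimizes over the region of one set of second-stage bases and moves to another set only when the objective decreases strictly. Each set it moves to is a basis of the subtree program that is optimal at a reachable state, and no set recurs. By the remark after Proposition 2, the expected number of these moves is at most $\Delta$.

Assumption (A2) can be removed by using penalties in place of feasibility cuts. Let $C$ be as in Section 1, valid for all realizations of the costs, and let $p_{\min}=\min_vp_v$. For $0<\delta<1$, put

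$$M=\max\left\{\frac1\phi,\ \frac{8mN\phi C}{\delta\,p_{\min}}\right\}.$$

Add two nonnegative artificial variables to each row of each node, with coefficients $+1$ and $-1$. Draw their costs independently and uniformly from $[M,2M]$. Give them upper bounds larger than any residual that the row can have within the original bounds. Call the result the *penalized program*.

**Proposition 4.** *Assume (A1) only. On the penalized program, Algorithm 1 obeys the bound of Proposition 3 with $n$, $\alpha$ and $\Lambda$ replaced by $n+2m$, $\max\{\alpha,1\}$ and $2M$. With probability at least $1-\delta$, its output has one of the following properties.*

*(a) All artificial variables vanish, and the remaining variables are optimal for (1).*

*(b) The optimal value exceeds the largest value of the objective of (1) within the bounds, which proves that (1) is infeasible.*

*Proof.* The penalized program satisfies (A1), since $1/M\le\phi$. It also has relatively complete recourse. At an optimum of a subtree program, the two artificial variables of a row are not both positive, so neither reaches its upper bound. By (5), the multiplier of a row at $w$ has absolute value at most $2Mp_{w|v}$. Thus (A2) holds with $\Lambda=2M$.

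Write the equations of (1) as $Ax=b$, with $\mu\le mN$ rows. Let $Z$ be the compact convex set of vectors $Ax$ as $x$ ranges over its bounds. Put $\tau=\delta/(4mN\phi)$, so that $p_{\min}M\ge2C/\tau$. Let $\mathbf e_i$ denote the coordinate vectors.

Each line parallel to $\mathbf e_i$ meets $Z$ in an interval. Hence the probability that $b\in Z$ but one of $b\pm\tau \mathbf e_i$ is outside $Z$ is at most $2\tau\phi$.

Next, enlarge $Z$ by adding the segments $[-\tau,\tau]\mathbf e_i$ one at a time. By the same reasoning, each enlargement adds probability at most $2\tau\phi$. Thus, except with probability at most $4\mu\tau\phi\le\delta$, one of two cases occurs.

In the first case, $b$ and all the points $b\pm\tau \mathbf e_i$ lie in $Z$. The optimal values at these points differ by at most $C$. Every optimal multiplier of (1) therefore satisfies $|\pi_i|\le C/\tau<p_{\min}M$. A residual $\rho$ can reduce the original objective below its optimum by at most $\sum_i|\pi_i||\rho_i|$. If $\rho\ne0$, this is less than the penalty. So (a) holds.

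In the second case, the $\ell_\infty$ distance from $b$ to $Z$ exceeds $\tau$. Every penalized solution then pays a penalty of at least $p_{\min}M\tau>C$. The original objective varies by at most $C$ within the bounds, so (b) holds. ■

For fixed $d$, this bound is polynomial in $1/\delta$, $C$ and the remaining parameters. The user can check whether (a) or (b) has occurred.

## 5. Worst-Case Examples

We first show that Birge's rule has no polynomial worst-case bound, even with two state variables. The example uses the folding description of a parabola found in Yarotsky [2017], a relative of the construction of Ben-Tal and Nemirovski [2001].

Define $q_0(s)=|s|$ and

$$q_p(s)=\min_{b\ge|s|}\left\{2^pb-4^{p-1}+q_{p-1}(b-2^{p-1})\right\}.$$

By induction, the slopes of $q_{p-1}$ have absolute value at most $2^p-1$, so the minimum occurs at $b=|s|$. A second induction shows that, on $[-2^p,2^p]$, the function $q_p$ interpolates $s^2$ linearly at the integers. Its epigraph is described by $O(p)$ linear inequalities with auxiliary variables.

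Put $\kappa=q_{3T}$. On $[0,8^T]$, this function is nondecreasing and satisfies $s^2\le\kappa(s)\le s^2+\tfrac14$.

**Proposition 5.** *For every $T\ge2$, there is a program (1) with one scenario, $d=2$, relatively complete recourse, and encoding length polynomial in $T$, having the following property. Starting from the cuts $\theta_t\ge0$, Algorithm 1 with Birge's rule makes at least $2^{T-1}$ passes, for every choice of optimal solutions and multipliers.*

*Proof.* Let $\eta=2^{-6T-6}$. The state in period $t<T$ is $(s_t,h_t)$, before scaling to the cube. Consider

$$
\begin{aligned}
\min\quad&\sum_{t=1}^{T-1}\eta^t(s_t+h_t+2e_{t+1})\\
\text{subject to}\quad&1\le s_t\le8^t,\quad 0\le h_t\le64^t,\quad h_t\ge\kappa(s_t)-1 &&(1\le t<T),\\
&0\le e_t\le2,\quad e_t\ge\kappa(s_{t-1})-h_{t-1}&&(2\le t\le T),\\
&s_t\ge4(s_{t-1}+e_t)&&(2\le t<T).
\end{aligned}
$$

Variables with index $t$ belong to period $t$. Introduce slack and auxiliary variables to obtain the form (1), with bounds wide enough to be redundant on the sets considered below.

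Call $g=\kappa(s)-h$ the *deficit* of a state, and write $g_+=\max\{g,0\}$. Every feasible state has $g\le1$. From now on, divide $Q_t$, $\theta_t$ and the cuts of period $t$ by $\eta^t$. On the set where $0\le s\le8^t$, $h\le64^t$ and $g\le2$, we have

$$2g_+\le Q_t(s,h)\le2g_++\tfrac1{16}.\tag{10}$$

The lower bound is immediate. For the upper bound, take $e_{t+1}=g_+$, all later $e$-variables zero, and all later states at their upper bounds. The additional cost is at most $4\eta\,64^T=1/16$. This also proves relatively complete recourse.

Every added cut is exact at its trial state. Since $Q_t(s-1,h)\le Q_t(s,h)$ there, its coefficient of $s$ is nonnegative. The costs of $e_t$ and $s_t$ are positive, so every master solution gives these variables their least feasible values. Thus $s_1=1$. For $t+1<T$, a state $(s,h)$ of period $t$ with deficit $g$ leads to

$$s_{t+1}=4(s+g_+).\tag{11}$$

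A *visit* to period $t<T$ is a maximal sequence of consecutive passes between which no cut is added before period $t$. During a visit, $s_t$ is constant; call it the *label* of the visit. The master problem then amounts to minimizing $\theta-g$ subject to $g\le1$, $\theta\ge0$, the cuts, and the upper bound on $h$. Each of its successive solutions, or *trials*, starts a new visit to period $t+1$ when $t+1<T$.

Call a visit *fresh* if its label differs by at least $3$ from the labels of all earlier visits to that period. We claim that a fresh visit has at least two trials, and that the first two deficits satisfy

$$g_1\ge\tfrac78,\qquad g_2\le\tfrac18.\tag{12}$$

Let the label be $s$. Consider an earlier cut $\ell$, generated at $(s_0,h_0)$. The midpoint of $(s_0,h_0)$ and $(s,\kappa(s)-1)$ has deficit at most
$$\tfrac54-\tfrac14(s-s_0)^2<0.$$
By (10), the value of $\ell$ at this midpoint is at most $1/16$. Since $\ell(s_0,h_0)\ge0$, it follows that $\ell(s,\kappa(s)-1)\le1/8$.

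Thus $(g,\theta)=(1,1/8)$ is feasible in the first master problem. Its optimum must have $g_1\ge7/8$ and $\theta\le1/8$. Once the later periods no longer fail, period $t$ fails, because $Q_t\ge7/4$ at this trial. It receives an exact cut.

Regard this cut as an affine function $\ell(g)$ of the deficit, with $s$ fixed. By (10), $\ell(g)-2g$ is at most $1/16$ on $[0,2]$ and is nonnegative at $g_1$. Reflecting about $g_1$ shows that it is at least $-1/16$ on $[0,1]$.

Every feasible point of the second master problem with $0\le g\le1$ therefore has $\theta-g\ge g-1/16$. On the other hand, $(g,\theta)=(0,1/16)$ is feasible. Hence $g_2\le1/8$, proving (12).

Suppose that $t+1<T$. By (11) and (12), the first two trials produce labels that differ by at least $3$. Both differ by at least $4(3-1)=8$ from every label produced by an earlier visit to period $t$. So each fresh visit produces two fresh visits to the next period.

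The single visit to period $1$ is fresh. There are consequently at least $2^{T-2}$ fresh visits to period $T-1$, and each contains at least two passes. ■

Large coefficients do not explain this example. A sufficiently small change in any right-hand side entry preserves relatively complete recourse, so the multipliers are bounded. Scaling the rows and then the objective gives $\alpha\le1$ and $\Lambda\le1$ without changing the possible runs. Only (A1) is missing.

**Both perturbations are needed in Proposition 2.** Let $d=1$. Consider nonnegative variables $x_i^+,x_i^-$, for $1\le i\le p$, with upper bounds large enough to be inactive, and the equations

$$x_1^+-x_1^-=4y-b_1,\qquad x_i^+-x_i^-=4(x_{i-1}^++x_{i-1}^-)-b_i\quad(i\ge2).$$

Let $b_i\in[1,2]$, and let the costs of $x_i^\pm$ lie in $16^{-i}[1,2]$.

By backward induction, the optimal cost of the rows after $i$, as a function of $x_i^++x_i^-$, has Lipschitz constant at most $\frac23 16^{-i}$. Thus $x_i^+x_i^-=0$ at the optimum, and the multiplier of row $i$ has absolute value less than $3\cdot16^{-i}$.

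The differences $z_i=x_i^+-x_i^-$ then satisfy $z_i=4|z_{i-1}|-b_i$. An interval on which $z_{i-1}$ runs monotonically through $[-1,1]$ contains two intervals on which $z_i$ does so. Hence $z_p$ has at least $2^{p-1}$ zeros. At each of them, all earlier $z_i$ are nonzero, since $z_i=0$ implies $|z_j|\ge1$ for every $j>i$. Each zero is therefore a kink of $V$.

This holds with fixed costs and with the $b_i$ uniform on $[1,2]$. Now multiply row $i$ by $16^{-i}$ and use $16^{-i}x_i^\pm$ as variables. The same example then has costs that may be uniform on $[1,2]$, while its right-hand sides are fixed. In both versions, the column norms and multipliers are bounded by constants. So neither perturbation alone gives a polynomial number of pieces.

**The exponent must grow with $d$ in the count of pieces.** Take two periods and $k$ equally likely scenarios. In each scenario, use the rows $x^+-x^-=\xi-y$, with $\xi$ uniform on $[-1,1]^d$, costs uniform on $[1,2]$, and upper bounds $3$. The future cost is a sum of $d$ functions of one coordinate, each with $k$ kinks almost surely. It has $(k+1)^d$ full-dimensional pieces.

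## 6. Summary

For fixed state dimension, independent perturbations of costs and right-hand sides turn finite convergence of nested decomposition into an explicit polynomial bound on the expected number of passes. Under relatively complete recourse with bounded multipliers, the method is unchanged and its answer is exact. For other programs with bounded variables, penalties give a corresponding result with any prescribed probability of success less than one. Without perturbation, Birge's rule can take exponentially many passes with only two state variables.

The bounds count master problems rather than bit operations. They do not cover perturbations shared by several nodes, or the use of feasibility cuts in place of penalties. Our examples show that both perturbations, and an exponent proportional to $d$, are needed to bound the number of pieces. They do not show that the same is true of the number of passes.
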